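# Bounding Width without Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We settle the decision problem for the modal logics of bounded width when transitivity is not assumed. The axiom $\mathsf{bw}_n$ says that among any $n+1$ successors of a world, two are equal or related. Over each of $\mathsf K$, $\mathsf{KD}$, $\mathsf{KT}$ and the shift reflexive logics $\mathsf{KT}_\Box$ and $\mathsf{SDL}^+$, the axiom $\mathsf{bw}_n$ with $n\ge2$ gives an undecidable logic without the finite model property. Over the same logics, $\mathsf{bw}_1$, better known as $.3$, gives a coNEXPTIME-complete logic with the exponential model property. These axioms belong to a family that Kuznets and Lellmann proposed to capture by grafted hypersequents, subject to a soundness proviso. It follows that, without the proviso, the family cannot be captured by analytic calculi with decidable rules on set-based nested sequents of bounded depth.

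## 1 Introduction

Many familiar modal axioms constrain how the successors of a world are related to each other. The Euclideanness axiom, written as

$$(\mathsf 5)\qquad \Box\neg\Box p\vee\Box p\ ,$$

says that any two successors see each other. This condition is very well behaved. Every consistent normal extension of $\mathsf{K5}$ is coNP-complete [HR07], and Kuznets and Lellmann [KL15] gave a cut-free calculus of *grafted hypersequents* for $\mathsf{K5}$ in which proof search attains this bound.

They concluded by asking for a uniform treatment of all extensions of $\mathsf K$ and $\mathsf{KD}$ by axioms

$$\Box\varphi_0\vee\dots\vee\Box\varphi_n\ , \tag{1}$$

where the $\varphi_i$ have modal depth at most one and contain boxes only negatively. They expected analytic grafted hypersequent calculi to exist provided that the standard modal rules remain sound in the hypersequent part of the structure.

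Among the best known axioms of the form (1) are those of *bounded width*,

$$(\mathsf{bw}_n)\qquad \bigvee_{i=0}^n\Box\Big(p_i\wedge\Box p_i\to\bigvee_{j\ne i}p_j\Big)\ .$$

They weaken Euclideanness: among any $n+1$ distinct successors, one must see another. The logic $\mathsf K\oplus\mathsf{bw}_1$ is $\mathsf{K.3}$. In the presence of transitivity, these axioms are classical examples of good behaviour. The logics $\mathsf{K4}\oplus\mathsf{bw}_n$ and $\mathsf{S4}\oplus\mathsf{bw}_n$ have the finite model property [Fin85], all their normal extensions are Kripke complete [Fin74], and $\mathsf{S4.3}$ is coNP-complete [ON80].

In this article we determine what happens without transitivity. Let $\mathsf L$ be one of $\mathsf K$, $\mathsf{KD}$, $\mathsf{KT}_\Box$, $\mathsf{SDL}^+$, $\mathsf{KT}$. We prove that

- for every $n\ge2$, the logic $\mathsf L\oplus\mathsf{bw}_n$ is undecidable and lacks the finite model property, and the logic of its finite frames is not recursively enumerable (Theorem 3.8);
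- the logic $\mathsf L\oplus\mathsf{bw}_1$ has the exponential model property and is coNEXPTIME-complete (Theorems 4.4 and 5.3).

Thus, adding a single textbook axiom with three variables and modal depth two makes $\mathsf K$ undecidable. The proviso of [KL15] fails for the bounded width axioms, so their conditional statement is not contradicted. Undecidability shows that, from width two on, the failure cannot be repaired by other decidable rules or by a deeper trunk (Corollary 3.9).

In Section 6 we extend the two results to a dichotomy for comparability axioms given by arbitrary finite graphs. We also show that adding confluence and the weak transitivity axiom $\Box\Box p\to\Box\Box\Box p$ does not restore decidability.

**Related Work.** Lahav [Lah13] converts a class of frame properties, including bounded width, into analytic hypersequent rules and obtains decidability. Lellmann [Lel14] studies the corresponding translations between axioms and rules. In Lahav's setting a property is imposed on all tuples of worlds of a frame, whereas an axiom (1) only constrains tuples with a common predecessor. The two readings agree on rooted reflexive transitive frames, but not in general. Grafted hypersequents were developed further into layered sequents for extensions of $\mathsf{K5}$ in [GJK23].

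Undecidable finitely axiomatisable unimodal logics have been known since the 1970s, see [Isa77] and [CZ97, Ch. 16]. Their axioms are designed for the purpose. Closer to our results is the work on universally definable classes of frames. Horn conditions give satisfiability problems in PSPACE [MO12], while other universal conditions can give undecidable ones [HS11]. Even the decidability of an elementary modal logic is an undecidable property [Mic26].

The closest predecessor is the theorem of Kieroński, Michaliszyn and Otop [KMO11] that a universal condition with three variables suffices for undecidability. We follow their idea of closing a grid by triangles whose direction is controlled by periodic labels. In that line of work, however, the frame condition can be chosen to suit the reduction and need not be modally definable. Here it is given in advance. Our main tasks are to fit a grid into width two, and to force all of it to lie within a fixed distance of one world. That world is a spy point in the sense of [BS95].

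Bimodal logics with a $\mathsf{K.3}$ component are known to lack the finite model property in many cases [Kur15]. We know of no published determination of the complexity of $\mathsf{K.3}$ itself, or of the decidability of $\mathsf K\oplus\mathsf{bw}_n$ for $n\ge2$.

**Preliminaries and Notation.** We use the standard unimodal language and Kripke semantics [BdRV01]. The size of a formula $A$ is $|A|$. The least normal logic containing $\mathsf L$ and $A$ is $\mathsf L\oplus A$, and $\mathrm{Log}(\mathcal C)$ is the set of formulae valid in a class $\mathcal C$ of frames.

In a frame $(W,R)$ we write $R(x)$ for the set of successors of $x$, and we say that $x$ *sees* $y$ if $xRy$. A frame is *shift reflexive* if $xRy$ implies $yRy$. This corresponds to the axiom $\Box(\Box p\to p)$.

By a *base logic* we mean one of $\mathsf K$, $\mathsf{KD}$, $\mathsf{KT}_\Box$, $\mathsf{SDL}^+$, $\mathsf{KT}$. Their frames are, respectively, all frames, the serial ones, the shift reflexive ones, the serial and shift reflexive ones, and the reflexive ones. Every base logic lies between $\mathsf K$ and $\mathsf{KT}$ and has Sahlqvist axioms. We use Sahlqvist's theorem in the following form: a normal logic axiomatised by a set of Sahlqvist formulae is the logic of the class of its frames [BdRV01, Thm. 4.42].

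## 2 Frames of Bounded Width

**Definition 2.1** (Width). Two worlds are *comparable* if they are equal or one of them sees the other. A *clique* is a set of pairwise comparable worlds. A frame has *width at most $n$* if no set $R(x)$ contains $n+1$ pairwise incomparable worlds. It is *$n$-covered* if every $R(x)$ is a union of at most $n$ cliques. We write $\mathcal C_n$ for the class of finite reflexive $n$-covered frames.

Every $n$-covered frame has width at most $n$, and for $n=1$ the converse holds as well. The relation need not be transitive on a clique. In particular, a directed triangle is a clique, and this will be essential in Section 3.

It costs nothing to introduce the axioms in a more general form.

**Definition 2.2** (Comparability axioms). For a finite simple undirected graph $G=(V,E)$ with at least one edge, let

$$\mathsf{bw}_G:=\bigvee_{v\in V}\Box\Big(p_v\wedge\Box p_v\to\bigvee_{u:\,uv\in E}p_u\Big)\ .$$

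Thus, $\mathsf{bw}_n$ is $\mathsf{bw}_G$ for the complete graph on $n+1$ vertices.

**Proposition 2.3** (Correspondence and completeness). *A frame refutes $\mathsf{bw}_G$ iff some world has successors $y_v$, for $v\in V$, such that $y_u$ and $y_v$ are incomparable whenever $uv\in E$. Every extension of a base logic by comparability axioms is the logic of its frames. In particular, for a base logic $\mathsf L$, the logic $\mathsf L\oplus\mathsf{bw}_n$ is the logic of the $\mathsf L$-frames of width at most $n$.*

*Proof.* If $\mathsf{bw}_G$ fails at $x$, choose $y_v\in R(x)$ refuting the implication with index $v$. For $uv\in E$, the variable $p_u$ holds at $y_u$ and at all its successors, but fails at $y_v$. The same is true with $u$ and $v$ exchanged, so $y_u$ and $y_v$ are incomparable. Conversely, given such successors, make $p_v$ true exactly on $\{y_v\}\cup R(y_v)$.

For completeness, note that $\mathsf{bw}_G$ is equivalent in $\mathsf K$ to the Sahlqvist formula

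$$\bigwedge_{v\in V}\Diamond\Big(p_v\wedge\Box p_v\wedge\bigwedge_{u:\,uv\in E}\neg p_u\Big)\to\bot\ .\qquad\square$$

## 3 Undecidability from Width Two

Throughout this section, fix $n\ge2$ and the three *steps*

$$e_1=(1,0),\qquad e_2=(0,1),\qquad e_3=(1,-1)\ .$$

Note that $e_1=e_2+e_3$.

A *domino system* $\mathcal D=(T,H_1,H_2)$ consists of a finite set $T$ of tiles and two binary relations on $T$. It *tiles* $\Gamma$, where $\Gamma$ is $\mathbb N^2$, $\mathbb Z^2$ or a finite torus, if there is a map $\tau:\Gamma\to T$ with $(\tau(x),\tau(x+e_i))\in H_i$ for all $x\in\Gamma$ and $i=1,2$. By compactness, $\mathcal D$ tiles $\mathbb N^2$ iff it tiles $\mathbb Z^2$. We use two classical results, see also [BGG97, Sect. 3.1].

- The set of domino systems that do not tile $\mathbb Z^2$ is $\Sigma^0_1$-complete [Ber66].
- No decidable set of domino systems contains all those that tile a finite torus and none of those that fail to tile $\mathbb Z^2$ [GK72].

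By repeating the period, a system that tiles a finite torus also tiles $\mathbb Z_{3m}^2$ for some $m\ge1$.

The idea of the reduction is as follows. A world uses up $n-1$ units of its width on auxiliary successors, called *pegs*. Any two further successors that are incomparable with the pegs must then be comparable with each other. A formula can forbid an edge between them in one direction, and so force an edge in the other.

We first describe the intended frames.

**Definition 3.1** (The frames $\mathfrak F_n(\Gamma)$). Let $\Gamma$ be $\mathbb Z^2$ or $\mathbb Z_{3m}^2$. The *colour* of $x=(i,j)$ is $c(x):=i-j\bmod 3$, and $\Gamma_c$ is the set of points of colour $c$. Put

$$F(x):=\{x+e_1,\ x+e_2,\ x+e_3\}\ .$$

The worlds of $\mathfrak F_n(\Gamma)$ are the *grid points* $x\in\Gamma$, a *relay* $z_x$ for each $x\in\Gamma$, a *spy* $s$, and *pegs* $a_{c,k}$ for $c\in\mathbb Z_3$ and $1\le k<n$. Writing $Z$ for the set of relays, the successor sets are

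$$
\begin{aligned}
R(x)&=F(x)\cup\{z_x,s\}\cup\Gamma_{c(x)}\cup\{a_{c(x),k}:1\le k<n\},\\
R(z_x)&=F(x)\cup Z,\\
R(s)&=\{s\}\cup Z,\\
R(a_{c,k})&=\{a_{c,k}\}.
\end{aligned}
$$

**Lemma 3.2.** *The frame $\mathfrak F_n(\Gamma)$ is reflexive and $n$-covered.*

*Proof.* Reflexivity is immediate. The set $F(x)$ is a clique, because $x+e_2$ and $x+e_3$ have the same colour and both see $x+e_1$. Further, $z_x$ sees every member of $F(x)$, every such member sees $s$, and $s$ sees $z_x$. Hence $R(x)$ is the union of the two cliques

$$F(x)\cup\{z_x,s\}\qquad\text{and}\qquad\Gamma_{c(x)}\cup\{a_{c(x),1}\}$$

and of $n-2$ singletons. The set $R(z_x)$ is the union of the cliques $F(x)$ and $Z$. The remaining successor sets are cliques. $\square$

Next we give each world one of finitely many *labels*. A grid point is labelled by its residue in $\mathbb Z_3^2$, and these *grid labels* have colours as above. The relay $z_x$ is labelled $\rho_{c(x)}$. The spy and the pegs are their own labels.

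Write $\alpha\rhd\beta$ if some world labelled $\alpha$ sees some world labelled $\beta$. This relation is reflexive and does not depend on $\Gamma$:

| $\alpha$ | labels $\beta$ with $\alpha\rhd\beta$ |
|---|---|
| grid label $g$ of colour $c$ | $g+e_1$, $g+e_2$, $g+e_3$, grid labels of colour $c$, $\rho_c$, $s$, all $a_{c,k}$ |
| $\rho_c$ | $\rho_0,\rho_1,\rho_2$, grid labels of colour other than $c$ |
| $s$ | $s$, $\rho_0,\rho_1,\rho_2$ |
| $a_{c,k}$ | $a_{c,k}$ |

The six vectors $\pm e_1,\pm e_2,\pm e_3$ are distinct modulo $3$ and have non-zero colour. Hence, for every grid label $g$ of colour $c$ and $i=1,2$,

$$\rho_c\not\rhd s,\qquad g+e_i\not\rhd\rho_c,\qquad s\not\rhd g+e_i\ , \tag{2}$$

$$g+e_1\not\rhd g+e_2,\qquad g+e_1\not\rhd g+e_3\ . \tag{3}$$

**Definition 3.3** (The formula $A_{\mathcal D}$). Take a variable $p_\alpha$ for each label and a variable $q_t$ for each tile. Put

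$$[\alpha]:=p_\alpha\wedge\bigwedge_{\beta\ne\alpha}\neg p_\beta\wedge\bigwedge_{\beta:\ \alpha\not\rhd\beta}\Box\neg p_\beta\ ,
\qquad
\langle t\rangle:=q_t\wedge\bigwedge_{t'\ne t}\neg q_{t'}\ .$$

For a grid label $g$ of colour $c$, put

$$
\begin{aligned}
\mathit{Succ}_g&:=\Diamond[g+e_1]\wedge\Diamond[g+e_2]\wedge\Diamond[\rho_c]\wedge\bigwedge_{1\le k<n}\Diamond[a_{c,k}]\ ,\\
\mathit{Tile}_g&:=\bigvee_{t\in T}\Big(\langle t\rangle\wedge\bigwedge_{i=1,2}\Box\big([g+e_i]\to\bigvee_{t':\,(t,t')\in H_i}\langle t'\rangle\big)\Big)\ .
\end{aligned}
$$

Finally, let

$$\Phi:=\bigwedge_{g\in\mathbb Z_3^2}\big([g]\to\mathit{Succ}_g\wedge\mathit{Tile}_g\big)\ ,
\qquad
A_{\mathcal D}:=[(0,0)]\wedge\Phi\wedge\Diamond\big([s]\wedge\Box\Box\Phi\big)\ .$$

**Lemma 3.4** (From tilings to models). *If $\mathcal D$ tiles $\Gamma$, where $\Gamma$ is $\mathbb Z^2$ or $\mathbb Z^2_{3m}$, then $A_{\mathcal D}$ is satisfiable in $\mathfrak F_n(\Gamma)$.*

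*Proof.* Make $p_\alpha$ true exactly at the worlds labelled $\alpha$, and $q_t$ exactly at the grid points with tile $t$. By the definition of $\rhd$, the formula $[\alpha]$ holds exactly at the worlds labelled $\alpha$.

A grid point $x$ with label $g$ satisfies $\mathit{Succ}_g$. Its only successor labelled $g+e_i$ is $x+e_i$, so it also satisfies $\mathit{Tile}_g$. Thus $\Phi$ holds everywhere, and $A_{\mathcal D}$ holds at $(0,0)$. $\square$

For the converse, consider an arbitrary model on a frame $(W,R)$ of width at most $n$. Call a world satisfying $[\alpha]$ an *$\alpha$-world*. No world is an $\alpha$-world for two different labels, and an $\alpha$-world can see a $\beta$-world only if $\alpha\rhd\beta$.

**Lemma 3.5** (Forcing an edge). *Let $g$ be a grid label of colour $c$, and let $u$ be a $g$-world satisfying $\Phi$. Let*

$$\alpha,\beta\in\{g+e_1,\ g+e_2,\ g+e_3,\ \rho_c,\ s\}\qquad\text{with}\qquad\beta\not\rhd\alpha\ .$$

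*Then every $\alpha$-world in $R(u)$ sees every $\beta$-world in $R(u)$.*

*Proof.* Let $v,w\in R(u)$ be an $\alpha$-world and a $\beta$-world respectively. By $\mathit{Succ}_g$, there are $a_{c,k}$-worlds $u_k\in R(u)$ for $1\le k<n$. The table shows that these are pairwise incomparable, and that each is incomparable with both $v$ and $w$. Since the width is at most $n$, the worlds $v$ and $w$ must be comparable.

They are distinct, since $\beta\not\rhd\alpha$ implies $\alpha\ne\beta$. Also, $w$ does not see $v$. Therefore $vRw$. $\square$

The formula $A_{\mathcal D}$ asserts $\Phi$ only at bounded depth. The next lemma shows that this is enough.

**Lemma 3.6** (Propagation). *Let $s^*$ be an $s$-world satisfying $\Box\Box\Phi$. Call a world* anchored *if it satisfies $\Phi$ and sees $s^*$. If $u$ is an anchored $g$-world for a grid label $g$, and $i\in\{1,2\}$, then every $(g+e_i)$-world in $R(u)$ is anchored.*

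*Proof.* Let $v$ be such a successor. By $\mathit{Succ}_g$, there is a $\rho_{c(g)}$-world $z\in R(u)$. The worlds $s^*$, $z$ and $v$ all belong to $R(u)$. Three applications of Lemma 3.5, using the three statements in (2), give

$$s^*Rz,\qquad zRv,\qquad vRs^*\ .$$

The first two edges show that $v$ satisfies $\Phi$. The third is the other requirement. $\square$

**Lemma 3.7** (From models to tilings). *If $A_{\mathcal D}$ is satisfiable in a frame of width at most $n$, then $\mathcal D$ tiles $\mathbb Z^2$.*

*Proof.* Let $A_{\mathcal D}$ hold at $w_{0,0}$, and choose a successor $s^*$ satisfying $[s]\wedge\Box\Box\Phi$. Then $w_{0,0}$ is anchored. Using $\mathit{Succ}_g$ and Lemma 3.6, choose anchored worlds $w_{i,j}$ for $(i,j)\in\mathbb N^2$, first along the column $i=0$ and then along each row, such that $w_{i,j}$ has the label $(i,j)\bmod 3$ and

$$w_{0,j}\,R\,w_{0,j+1}\ ,\qquad w_{i,j}\,R\,w_{i+1,j}\ .$$

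We show $w_{i,j}Rw_{i,j+1}$ by induction on $i$. The case $i=0$ holds by construction. Assume the claim for $i$. Then $w_{i,j}$ sees $w_{i,j+1}$ and $w_{i+1,j}$, whose labels differ from its own by $e_2$ and $e_1$ respectively. Lemma 3.5 and (3) give

$$w_{i,j+1}\,R\,w_{i+1,j}\ .$$

Now $w_{i,j+1}$ sees $w_{i+1,j}$ and $w_{i+1,j+1}$, whose labels differ from its own by $e_3$ and $e_1$ respectively. Lemma 3.5 and (3) give $w_{i+1,j}Rw_{i+1,j+1}$, completing the induction.

Each $w_{i,j}$ satisfies $\langle t\rangle$ for exactly one tile $t$. By the formulae $\mathit{Tile}_g$ and the edges just obtained, these tiles form a tiling of $\mathbb N^2$. $\square$

**Theorem 3.8** (Undecidability). *Let $n\ge2$. Every set $\Lambda$ of formulae with*

$$\mathsf K\oplus\mathsf{bw}_n\ \subseteq\ \Lambda\ \subseteq\ \mathrm{Log}(\mathcal C_n)$$

*is undecidable. For every base logic $\mathsf L$, the logic $\mathsf L\oplus\mathsf{bw}_n$ is $\Sigma^0_1$-complete and lacks the finite model property, and the logic of its finite frames is not recursively enumerable.*

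*Proof.* If $\mathcal D$ tiles a finite torus, then $A_{\mathcal D}$ is satisfiable in a member of $\mathcal C_n$ by Lemmata 3.2 and 3.4. Hence $\neg A_{\mathcal D}\notin\Lambda$. If $\mathcal D$ does not tile $\mathbb Z^2$, then $\neg A_{\mathcal D}\in\mathsf K\oplus\mathsf{bw}_n\subseteq\Lambda$ by Lemma 3.7 and Proposition 2.3. A decision procedure for $\Lambda$ would therefore contradict [GK72].

The logic $\mathsf L\oplus\mathsf{bw}_n$ is finitely axiomatised and hence recursively enumerable. Since $\mathfrak F_n(\mathbb Z^2)$ is one of its frames, it contains $\neg A_{\mathcal D}$ exactly when $\mathcal D$ does not tile $\mathbb Z^2$. So it is $\Sigma^0_1$-complete.

The logic of its finite frames lies in the displayed interval and is thus undecidable. Its complement is recursively enumerable, so it is not recursively enumerable itself. In particular, it differs from $\mathsf L\oplus\mathsf{bw}_n$. $\square$

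To state the consequence for proof theory, call a nested sequent *set-based* if its antecedents, consequents and collections of children are sets. The set-based grafted hypersequents used for proof search in [KL15, Def. 5.5] are the case of nesting depth one. Call a derivation of $\Rightarrow A$ *analytic* if it contains only subformulae of $A$.

**Corollary 3.9** (No shallow calculus). *Let $\mathsf L$ be a base logic and $n\ge2$. There is no calculus of set-based nested sequents such that*

1. *it is decidable whether a given inference is a rule application;*
2. *if $\Rightarrow A$ is derivable, then $A\in\mathsf L\oplus\mathsf{bw}_n$; and*
3. *if $A\in\mathsf L\oplus\mathsf{bw}_n$, then $\Rightarrow A$ has an analytic derivation whose nesting depth is bounded by a computable function of $A$.*

*Proof.* Given $A$, list the finitely many set-based nested sequents over its subformulae that respect the depth bound. Compute the least subset closed under the rule applications among them. This subset contains $\Rightarrow A$ iff $A\in\mathsf L\oplus\mathsf{bw}_n$, contradicting Theorem 3.8. $\square$

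The same argument applies if the subformulae are replaced by any finite set of formulae computable from $A$.

*Remark* 3.10. The failure of the proviso of [KL15] can also be seen directly, and already for $n=1$. Write $\mathsf{bw}_n$ in the form (1). Their crown rule $\mathsf K_0$ leads from this formula to $\Box\Box\varphi_0\vee\Box\varphi_1\vee\dots\vee\Box\varphi_n$. Consider the reflexive frame whose other edges are $rRy_i$ for $1\le i\le n$, together with $rRz$, $y_1Rz$ and $zRy_0$. It has width at most $n$. Making each $p_i$ true exactly on $R(y_i)$ refutes the conclusion at $r$.

## 4 Small Models for Width One

The grid construction needs two cliques in a successor set. When there is only one, the following operation allows us to bound the number of successors. It is a variant of the argument of Hartinger and Milanič [HM17] that graphs orientable with clique out-neighbourhoods are closed under edge contraction.

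**Lemma 4.1** (Redirection). *Let $(W,S)$ have width at most one, and let $vSv'$. Then*

$$S':=S\cup\{(u,v'):uSv\}$$

*also has width at most one.*

*Proof.* Comparable worlds remain comparable. It therefore suffices to show that, if $uSv$, then $v'$ is $S'$-comparable with every $w\in S(u)$. The worlds $v$ and $w$ are $S$-comparable, which leaves three cases. If $w=v$, then $wSv'$. If $wSv$, then $wS'v'$. If $vSw$, then $w$ and $v'$ both belong to $S(v)$ and are already comparable. $\square$

For the rest of this section, fix a base logic $\mathsf L$ and a formula $A$. The *type* $\mathrm{tp}(x)$ of a world in a model is the set of subformulae of $A$ true at it. There are at most $2^{|A|}$ types. Call a model *suitable* if its frame is an $\mathsf L$-frame of width at most one and $A$ holds at one of its worlds.

**Lemma 4.2** (Transitivity within types). *If there is a suitable model, then there is a suitable model $(W,S,V)$ in which*

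$$uSv,\quad vSv',\quad \mathrm{tp}(v)=\mathrm{tp}(v')\qquad\Longrightarrow\qquad uSv'\ . \tag{4}$$

*Proof.* Let $(W,R,V)$ be suitable, and compute types in this model. Consider the relations $S\supseteq R$ on $W$ such that

1. $(W,S)$ has width at most one;
2. if $xSy$ and $\Box B\in\mathrm{tp}(x)$, then $B\in\mathrm{tp}(y)$;
3. if $xSy$, then $y$ has an $R$-predecessor.

The relation $R$ is one of them, and they are closed under unions of non-empty chains. By Zorn's lemma there is a maximal such $S$. If $vSv'$ and $\mathrm{tp}(v)=\mathrm{tp}(v')$, then the relation $S'$ of Lemma 4.1 satisfies all three conditions. Hence $S'=S$, which is (4).

An induction on subformulae, using $R\subseteq S$ and condition 2, shows that types in $(W,S,V)$ are unchanged. Seriality and reflexivity are preserved because $R\subseteq S$. Shift reflexivity is preserved by this inclusion and condition 3. $\square$

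By (4), a successor can be replaced by any later world of the same type. We would like to keep only the last such worlds. To ensure that they exist, we pass to a compact model and use Fine's method of maximal points [Fin74].

**Lemma 4.3** (One successor per type). *If there is a suitable model, then there is one in which no world has two distinct successors of the same type.*

*Proof.* Take $(W,S,V)$ as in Lemma 4.2. For $X\subseteq W$ put $\Diamond X:=\{x:S(x)\cap X\ne\varnothing\}$, and let $P_t$ be the set of worlds of type $t$.

Consider the ultrafilter extension of this model. Its worlds are the ultrafilters on $W$, with

$$U\,S^*\,U'\qquad\text{iff}\qquad\Diamond X\in U\ \text{ for all }X\in U'\ .$$

A formula holds at $U$ iff its truth set in the original model belongs to $U$ [BdRV01, Sect. 2.5]. In particular, $A$ holds somewhere, and $U$ has type $t$ iff $P_t\in U$. We verify three further properties.

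*The extension is an $\mathsf L$-frame.* Seriality is preserved because it amounts to $\Diamond\top$ holding everywhere. If $S$ is reflexive, then $X\subseteq\Diamond X$ for all $X$, so $S^*$ is reflexive. Suppose that $S$ is shift reflexive, and let $I$ be its set of irreflexive worlds. Then $\Diamond I=\varnothing$, so $US^*U'$ implies $I\notin U'$. For $X\in U'$ we obtain $\Diamond X\supseteq X\setminus I\in U'$. Thus $U'S^*U'$.

*The extension has width at most one.* Suppose that $U$ has incomparable successors $U_1,U_2$. Choose sets

$$D\in U_1\setminus U_2,\qquad X_1\in U_1\text{ with }\Diamond X_1\notin U_2,\qquad X_2\in U_2\text{ with }\Diamond X_2\notin U_1\ .$$

Then $Y_1:=(X_1\cap D)\setminus\Diamond X_2$ belongs to $U_1$, and $Y_2:=(X_2\setminus D)\setminus\Diamond X_1$ belongs to $U_2$. Hence $\Diamond Y_1\cap\Diamond Y_2$ belongs to $U$ and is non-empty. But every member of $Y_1$ is incomparable with every member of $Y_2$, contradicting the width of $(W,S)$.

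*The extension satisfies (4).* Let $US^*U_1S^*U_2$, where $U_1$ and $U_2$ have type $t$. For $X\in U_2$ we have

$$\Diamond\big(P_t\cap\Diamond(P_t\cap X)\big)\in U\ .$$

This set is contained in $\Diamond X$ by (4) for $S$. Hence $US^*U_2$.

Now write $U\preceq U'$ if $U$ and $U'$ have the same type and either $U=U'$ or $US^*U'$. By (4), this is a preorder. In the compact Stone topology on the ultrafilters, the set

$$S^*(U)=\bigcap_{X:\ \Diamond X\notin U}\{U':X\notin U'\}$$

is closed. So are singletons and the set of ultrafilters of a given type. Consequently $\{U':U\preceq U'\}$ is closed and non-empty. By compactness, every non-empty $\preceq$-chain has an upper bound. By Zorn's lemma, every ultrafilter lies below a maximal equivalence class of the preorder.

Let $W'$ contain one representative of each maximal class, and take the submodel induced on $W'$. If $US^*U_1$, then $U_1\preceq U_1'$ for some $U_1'\in W'$, and $US^*U_1'$ by (4). Thus every world of $W'$ retains a successor of each type that it saw before. It follows that types and seriality are preserved. The other frame conditions are universal and are inherited. Every type realised in the extension is realised in $W'$, so the submodel is suitable.

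Finally, two successors of a world are comparable. If they have the same type, then they are related by $\preceq$. As representatives of maximal classes, they are equal. $\square$

**Theorem 4.4** (Exponential model property). *Let $\mathsf L$ be a base logic. Every $(\mathsf L\oplus\mathsf{bw}_1)$-consistent formula $A$ is satisfiable in a frame for this logic with at most $2^{|A|^2}$ worlds.*

*Proof.* By Proposition 2.3 and Lemma 4.3, there is a suitable model in which every world has at most $b:=2^{|A|}$ successors. Let $A$ hold at $w$, and let $d<|A|$ be its modal depth. Restrict the model to the worlds at distance at most $d$ from $w$, and add a loop at each world at distance exactly $d$. Neither operation affects the truth of $A$ at $w$.

Restriction preserves reflexivity, shift reflexivity and width at most one. So does adding loops, since a world is comparable with each of its successors. Seriality is preserved as well, because worlds at distance less than $d$ keep their successors and the others have loops. There are at most $1+b+\dots+b^d\le b^{d+1}\le2^{|A|^2}$ worlds. $\square$

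## 5 Complexity for Width One

Theorem 4.4 puts satisfiability in NEXPTIME. To see that this is optimal, we reduce from the following problem.

> Given $m\ge1$ and a propositional formula $\theta(u,v,a,b)$ over four explicitly listed $m$-tuples of variables, is there a function $f:\{0,1\}^m\to\{0,1\}^m$ such that $\theta(u,v,f(u),f(v))$ is true for all $u,v$?

Call such an $f$ a *solution*. The problem is NEXPTIME-hard. Indeed, it is NEXPTIME-hard to decide whether a domino system tiles a $2^k\times2^k$ torus with $k$ prescribed initial tiles [BGG97, Sect. 6.1]. Code cells and tiles by bit strings, and let $\theta$ say that $a$ and $b$ are permitted tiles for the cells $u$ and $v$, and that they match if the cells are adjacent.

Our formula generates two binary trees in the manner of Ladner [Lad77], one on the even levels and one on the odd levels. Each branch proposes a value of $f$ at one argument. Width one then forces any even and odd branch with the same argument to interleave, so that their values can be compared.

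Put $h:=2m+1$ and $N:=2h+m+1$. We use variables $p_1,\dots,p_{2m}$ for $u,v$, variables $q_1,\dots,q_{2m}$ for $a,b$, a selector $p_h$, and level markers $l_0,\dots,l_N$. For $1\le j\le m$, let

$$\alpha_j:=(\neg p_h\wedge p_j)\vee(p_h\wedge p_{m+j})\ ,\qquad
\beta_j:=(\neg p_h\wedge q_j)\vee(p_h\wedge q_{m+j})\ .$$

The truth values of the $\alpha_j$ at a world form its *address*, and those of the $\beta_j$ form its *value*. We abbreviate

$$
\begin{aligned}
\lambda_k&:=l_k\wedge\bigwedge_{k'\ne k}\neg l_{k'},\qquad
\Box_kB:=\Box(\lambda_k\to B),\qquad
\Diamond_kB:=\Diamond(\lambda_k\wedge B),\\
\mathit{Eq}_k(B)&:=(B\to\Box_kB)\wedge(\neg B\to\Box_k\neg B),\\
\mathit{Neq}_k(B)&:=(B\to\Box_k\neg B)\wedge(\neg B\to\Box_kB).
\end{aligned}
$$

For $0\le k\le N$ and $i=\lfloor k/2\rfloor$, let $C_k$ be the conjunction of the following formulae:

- **(C1)** $\Diamond_{k+2}\,p_{i+1}\wedge\Diamond_{k+2}\,\neg p_{i+1}$ if $i<h$, and $\Diamond_{k+2}\top$ if $i\ge h$ and $k+2\le N$;
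- **(C2)** if $k+2\le N$, the formulae $\mathit{Eq}_{k+2}(p_j)$ for $j\le\min(i,h)$, and, if also $i\ge2m$, all the formulae $\mathit{Eq}_{k+2}(q_j)$;
- **(C3)** $\theta(p_1,\dots,p_{2m},q_1,\dots,q_{2m})$ if $i=2m$;
- **(C4)** $\Box_{k-1}\bot$ if $1\le k\le2h+1$;
- **(C5)** $\mathit{Neq}_{k-1}(\alpha_j)$ if $k=2h+1+j$ with $1\le j\le m$;
- **(C6)** all the formulae $\mathit{Eq}_N(\beta_j)$ if $k=N-1$.

Finally, define

$$T_k:=\lambda_k\wedge C_k\wedge\Box_{k+2}T_{k+2}\ ,\qquad A_\theta:=T_0\wedge\Diamond T_1\ ,$$

where the last conjunct of $T_k$ is omitted if $k+2>N$. The formula $A_\theta$ can be constructed in polynomial time.

**Lemma 5.1** (From models to solutions). *If $A_\theta$ is satisfiable in a frame of width at most one, then $\theta$ has a solution.*

*Proof.* Let $w_0$ satisfy $A_\theta$, and fix a successor $w_1$ satisfying $T_1$. An *even branch* is a sequence $w_0,w_2,w_4,\dots$ and an *odd branch* is a sequence $w_1,w_3,w_5,\dots$, running through all indices at most $N$ of that parity, such that each $w_k$ satisfies $T_k$ and sees the next member. By (C1), every initial segment of this kind extends to a branch.

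By (C2), the worlds $w_k$ with $k\ge2h$ on a branch agree on all $p_j$ and $q_j$. We call their common address and value the address and value of the branch. By (C1)–(C3), we have the following for each parity:

> $(*)$ For all $u,v$ there are $a,b$ satisfying $\theta(u,v,a,b)$, a branch with address $u$ and value $a$, and a branch with address $v$ and value $b$.

Indeed, follow the bits of $uv$ for $2m$ steps, read off $a,b$, and continue with either value of the selector.

Now take an even and an odd branch with the same address. Together they form a sequence $w_0,\dots,w_N$. By (C4) and (C5), no $w_k$ with $k\ge1$ sees $w_{k-1}$. We claim that $w_{k-1}Rw_k$ for $1\le k\le N$.

For $k=1$ this holds by choice. For $k\ge2$, the induction hypothesis shows that $w_{k-2}$ sees both $w_{k-1}$ and $w_k$, so these two worlds are comparable. They have different levels, and $w_k$ does not see $w_{k-1}$. This proves the claim. In particular $w_{N-1}Rw_N$, so the two branches have the same value by (C6).

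By $(*)$, every address occurs in both parities. Hence all branches with address $u$ have the same value, which we call $f(u)$. By $(*)$ again, $f$ is a solution. $\square$

For the converse, all these interleavings must coexist in one frame of width one. We arrange the worlds along the tree of prefixes of addresses, so that the successors of each world lie on a single path.

**Lemma 5.2** (From solutions to models). *If $\theta$ has a solution, then $A_\theta$ is satisfiable in a finite reflexive frame of width at most one.*

*Proof.* Let $f$ be a solution. The worlds are the pairs $(k,\sigma)$, where $0\le k\le N$ and $\sigma$ is a binary word of length $\min(\lfloor k/2\rfloor,h)$.

At $(k,\sigma)$, make $l_k$ true and give $p_1,\dots,p_{|\sigma|}$ the values in $\sigma$. If $|\sigma|\ge2m$ and the first $2m$ bits are $uv$, give $q_1,\dots,q_{2m}$ the values in $f(u)f(v)$. All other variables are false. Write $\mathrm{ad}(x)$ for the address of a world $x$ under this valuation. If $x$ has level at least $2h$, then its value is $f(\mathrm{ad}(x))$.

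The *position* $\pi(x)$ of $x=(k,\sigma)$ is the prefix of $\mathrm{ad}(x)$ of length $\max(0,k-2h-1)$. Write $\sqsubseteq$ for the prefix relation. For $x=(k,\sigma)$ and $x'=(k',\sigma')$, let $xRx'$ iff $\pi(x')\sqsubseteq\mathrm{ad}(x)$ and one of the following holds:

- **(a)** $k'=k+2$ and $\sigma\sqsubseteq\sigma'$;
- **(b)** $k'=k+1$;
- **(c)** $k'\le k$, and it is not the case that both $k'=k-1$ and $\pi(x)\sqsubseteq\mathrm{ad}(x')$.

The relation is reflexive by (c). To check the width, let $y,y'\in R(x)$, where the level of $y'$ is at most that of $y$. Both positions are prefixes of $\mathrm{ad}(x)$, so

$$\pi(y')\sqsubseteq\pi(y)\sqsubseteq\mathrm{ad}(y)\ .$$

Thus $yRy'$ by (c), unless the exception in (c) applies. In that case $y'Ry$ by (b).

We verify that $C_k$ holds at every world $x$ of level $k$. In case (a), the requirement $\pi(x')\sqsubseteq\mathrm{ad}(x)$ is automatic: if $k<2h$, then $\pi(x')$ is empty, and otherwise $\sigma'=\sigma$. Hence the successors of $x$ of level $k+2$ are exactly the worlds of that level whose words extend $\sigma$. This gives (C1) and (C2). Condition (C3) holds because $f$ is a solution.

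Suppose that $x$ sees a world $x'$ of level $k-1$. Then

$$\pi(x')\sqsubseteq\mathrm{ad}(x)\qquad\text{and}\qquad\pi(x)\not\sqsubseteq\mathrm{ad}(x')\ .$$

So $\pi(x)$ is non-empty, that is, $k=2h+1+j$ with $j\ge1$. This gives (C4). Moreover, the two addresses agree on their first $j-1$ bits but not on their first $j$ bits. This gives (C5).

Finally, the position of a world of level $N$ is its entire address. Such a world therefore has the same address, and hence the same value, as any world of level $N-1$ that sees it. This gives (C6).

By downward induction, $T_k$ holds at all worlds of level $k$. The unique world of level $0$ sees the unique world of level $1$ by (b), and so satisfies $A_\theta$. $\square$

**Theorem 5.3** (Decidability and complexity). *Every set of formulae between $\mathsf K\oplus\mathsf{bw}_1$ and $\mathsf{KT}\oplus\mathsf{bw}_1$ is coNEXPTIME-hard. For every base logic $\mathsf L$, the logic $\mathsf L\oplus\mathsf{bw}_1$ is coNEXPTIME-complete.*

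*Proof.* By Proposition 2.3 and Lemmata 5.1 and 5.2, any such set contains $\neg A_\theta$ iff $\theta$ has no solution. For the upper bound, to show that $A\notin\mathsf L\oplus\mathsf{bw}_1$, guess a model of $\neg A$ of the size given by Theorem 4.4. The frame conditions and the truth of $\neg A$ can be checked in time polynomial in the sizes of the model and the formula. $\square$

## 6 Extensions and Modifications

Since Theorem 3.8 concerns a whole interval of logics, it applies to many further axioms. We first vary the comparability condition and then strengthen the base logic.

### 6.1 Arbitrary Comparability Axioms

For the axioms of Definition 2.2, decidability depends only on the least chromatic number involved.

**Theorem 6.1** (Dichotomy). *Let $\mathsf L$ be a base logic, and let $\mathcal G$ be a non-empty set of finite simple graphs, each with at least one edge. Put $\Lambda:=\mathsf L\oplus\{\mathsf{bw}_G:G\in\mathcal G\}$.*

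1. *If $\mathcal G$ contains a bipartite graph, then $\Lambda=\mathsf L\oplus\mathsf{bw}_1$. In particular, $\Lambda$ has the exponential model property and is coNEXPTIME-complete.*
2. *Otherwise $\Lambda$ is undecidable.*

*Proof.* Let $n+1$ be the least chromatic number of a member of $\mathcal G$, attained by $G_0$. We use Proposition 2.3 throughout.

If a world has $n+1$ pairwise incomparable successors, then properly colouring $G_0$ with these successors shows that the frame refutes $\mathsf{bw}_{G_0}$. Hence all frames for $\Lambda$ have width at most $n$. By completeness, $\mathsf L\oplus\mathsf{bw}_n\subseteq\Lambda$.

Conversely, every $n$-covered $\mathsf L$-frame validates $\Lambda$. Indeed, suppose that successors $y_v$ of a world $x$ refuted $\mathsf{bw}_G$ for some $G\in\mathcal G$. Assigning to $v$ one of the $n$ cliques covering $R(x)$ that contains $y_v$ would properly colour $G$ with $n$ colours.

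If $n=1$, these observations show that $\Lambda$ and $\mathsf L\oplus\mathsf{bw}_1$ have the same frames, so they coincide. If $n\ge2$, they place $\Lambda$ in the interval of Theorem 3.8. $\square$

### 6.2 Weak Transitivity and Confluence

Adding $\Box p\to\Box\Box p$ to $\mathsf K\oplus\mathsf{bw}_n$ or $\mathsf{KT}\oplus\mathsf{bw}_n$ restores decidability [Fin85]. With one more box on each side, this is no longer so.

**Theorem 6.2.** *For $n\ge2$, every logic between $\mathsf K\oplus\mathsf{bw}_n$ and*

$$\mathsf{KT}\oplus\mathsf{bw}_n\oplus(\Box\Box p\to\Box\Box\Box p)\oplus(\Diamond\Box p\to\Box\Diamond p)$$

*is undecidable.*

*Proof.* Extend $\mathfrak F_n(\Gamma)$ by a new world $w^+$ for each old world $w$. Let every world see all new worlds, and let $w^+$ also see $w$.

The resulting frame is reflexive. New worlds are comparable with all worlds, so it is still $n$-covered. Any two worlds have a common successor, and every world can be reached from every world in exactly two steps. Thus the frame validates the displayed logic.

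Extend the valuation of Lemma 3.4 by making all variables false at the new worlds. Then $[\alpha]$ still holds exactly at the old worlds labelled $\alpha$, and $\Phi$ still holds everywhere. Hence $A_{\mathcal D}$ is satisfiable in the extended frame whenever $\mathcal D$ tiles $\Gamma$. Together with Lemma 3.7, this shows that each logic in the interval contains $\neg A_{\mathcal D}$ iff $\mathcal D$ does not tile $\mathbb Z^2$. $\square$

## 7 Conclusion

Over each of the five base logics, width one gives a coNEXPTIME-complete logic with the exponential model property, and every larger finite width gives an undecidable logic. The same two outcomes exhaust the extensions of these logics by non-empty sets of comparability axioms. The shape (1) of an axiom therefore does not guarantee a terminating calculus, and a general construction of such calculi needs a further hypothesis, such as the proviso of [KL15].

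**Future work.** It would be desirable to have a cut-free calculus for $\mathsf{K.3}$ whose proof search attains the bound of Theorem 5.3. Lemma 4.1 suggests merging components of the same type. Another question is the classification of the axioms (1) that prescribe the direction of an edge, of which $(\mathsf 5)$ is the simplest. Finally, our reduction relies on edges that exist in one direction only. It does not settle the decidability of $\mathsf{KTB}\oplus\mathsf{bw}_2$, the modal logic of reflexive claw-free graphs.
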